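\documentclass[10pt, leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\1}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
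\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[A sharp H\"older--Gevrey condition for observability]{A sharp H\"older--Gevrey condition for observability of non-autonomous second order parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Non-autonomous system, observability, null-controllability, thick set, Gevrey class, Carleman estimate, averaging}
\subjclass[2020]{Primary 93B07; Secondary 35B60, 35K10, 35Q93}

\begin{document}
\begin{abstract}
Uniformly parabolic second order equations on $\RR^d$ with real symmetric principal part are considered. All coefficients are uniformly of Gevrey order $s>1$ in space, and the principal ones are $\alpha$-H\"older continuous in time with values in this class. For $\alpha\ge (s-1)/(3s-1)$, final-state observability in $L^2$ is proved for moving sensor sets that are uniformly thick on a set of times of positive measure. For $d\ge2$ and every smaller $\alpha>0$, an equation in this class is constructed that is not observable even from the complement of a thin slab. Its lower order coefficients are real if $d\ge3$ and complex if $d=2$.
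\end{abstract}
\maketitle

\section{Introduction}

Parabolic equations on $\RR^d$ whose coefficients depend on time alone are observable from thick sets without any continuity of the coefficients \cite{BGST}. Gabel and Seelmann \cite{GS} showed that it is enough for the moving sensor sets to be uniformly thick on a set of times of positive measure. These results rest on the fact that the evolution does not mix frequencies. When the coefficients also depend on the space variable, two approaches are available. One uses analyticity of the coefficients, see \cite{EMZ}. The other uses Carleman estimates and needs regularity in time of the principal coefficients. Classically, this means a bounded time derivative \cite{FI}. For unique continuation, Koch and Tataru \cite{KT} reduced it to H\"older continuity with exponent $1/3$.

The purpose of this work is to determine what happens between these two situations. For second order equations with real symmetric principal part and coefficients of Gevrey order $s>1$ in space, we show that the critical H\"older exponent in time is
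\[
 \alpha_s\coloneqq\frac{s-1}{3s-1}\in\Bigl(0,\frac13\Bigr).
\]
At and above this exponent, final-state observability in $L^2(\RR^d)$ holds for the sensor sets of \cite{GS}. Below it, in every dimension $d\ge2$, observability is destroyed by arbitrarily small perturbations of the heat equation, with complex lower order terms if $d=2$.

\section{Observability for coefficients that are rough in time}

We study the equation
\begin{equation}\label{eq:PDE}
 \partial_tu=\dv(A(t,x)\nabla u)+b(t,x)\cdot\nabla u+V(t,x)u
\end{equation}
under the following assumptions.

\begin{hypo}\label{hyp}
Let $d\ge1$, $T>0$, $s>1$, $\alpha\in(0,1]$, and $M\ge1$. Let $A$, $b$, and $V$ be measurable functions on $[0,T]\times\RR^d$, smooth in $x$, with values in the real symmetric $d\times d$ matrices, in $\CC^d$, and in $\CC$, respectively. Suppose that $M^{-1}\le A\le M$ and that for all $t,t'\in[0,T]$, $x\in\RR^d$, and all multi-indices $\beta$,
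\begin{align}
 \abs{\partial_x^\beta A(t,x)}+\abs{\partial_x^\beta b(t,x)}+\abs{\partial_x^\beta V(t,x)}&\le M^{\abs\beta+1}\beta!^s,\label{eq:Gevrey}\\
 \abs{\partial_x^\beta A(t,x)-\partial_x^\beta A(t',x)}&\le M^{\abs\beta+1}\beta!^s\abs{t-t'}^\alpha.\label{eq:Hoelder}
\end{align}
\end{hypo}

The weak solutions $u(t)=U(t,0)u_0$ of \eqref{eq:PDE} define an evolution family on $L^2(\RR^d)$ and satisfy the energy estimate
\begin{equation}\label{eq:energy}
 \norm{u(t)}_{L^2}^2+\int_{t'}^t\norm{u(\tau)}_{H^1}^2\dd\tau\le C\norm{u(t')}_{L^2}^2,\quad 0\le t'\le t\le T.
\end{equation}
Taking difference quotients in $x$ shows that $u\in L^2(t',T;H^2)\cap H^1(t',T;L^2)$ for every $t'>0$.

A measurable set $\Omega\subseteq\RR^d$ is \emph{$(L,\rho)$-thick} if $\abs{\Omega\cap(x+(0,L)^d)}\ge\rho L^d$ for all $x\in\RR^d$. For a family $(\Omega(t))_{t\in[0,T]}$ of sensor sets we always assume that $(t,x)\mapsto\1_{\Omega(t)}(x)$ is measurable. Our main result reads as follows.

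\begin{thm}\label{thm:obs}
Assume Hypothesis~\ref{hyp} with $\alpha\ge\alpha_s$. Let $L,\rho>0$, let $E\subseteq[0,T]$ be measurable with $\abs E>0$, and suppose that $\Omega(t)$ is $(L,\rho)$-thick for every $t\in E$. Then
\begin{equation}\label{eq:OBS}\tag{OBS}
 \norm{U(T,0)u_0}_{L^2(\RR^d)}\le C_{\mathrm{obs}}\int_E\norm{U(t,0)u_0}_{L^2(\Omega(t))}\dd t
\end{equation}
for all $u_0\in L^2(\RR^d)$, where $C_{\mathrm{obs}}$ depends only on $d,s,M,T,L,\rho$, and $\abs E$.
\end{thm}

The next theorem shows that the condition $\alpha\ge\alpha_s$ cannot be relaxed if $d\ge2$.

\begin{thm}\label{thm:counter}
Let $d\ge2$, $s>1$, $0<\alpha<\alpha_s$, and $\eta\in(0,1/2)$. There are $a\colon\RR\to\RR$ and coefficients $b,V$ on $\RR\times\RR^d$, real if $d\ge3$ and complex if $d=2$, with
\[
 \abs{a(t)-1}\le\eta,\quad\abs{a(t)-a(t')}\le\eta\abs{t-t'}^\alpha,\quad
 \abs{\partial_t^j\partial_x^\beta b}+\abs{\partial_t^j\partial_x^\beta V}\le\eta\,\beta!^s
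\]
for all $t,t'$, all $\beta$, and $j\in\{0,1\}$, such that \eqref{eq:PDE} with $A(t)=\diag(1,a(t),1,\dots,1)$ has the following properties.

\emph{(a)} It has a classical solution $u$ on $\RR\times\RR^d$ that vanishes for $\abs{x_1}\ge\eta$ and satisfies $u(t,\cdot)\not\equiv0$ for every $t$.

\emph{(b)} There are no $T,C>0$ such that for all $u_0\in L^2(\RR^d)$
\[
 \norm{U(T,0)u_0}_{L^2(\RR^d)}\le C\sup_{t\in[0,T]}\norm{U(t,0)u_0}_{L^2(\{\abs{x_1}>\eta\})}.
\]
\end{thm}

\subsection*{Discussion and extensions}

We begin with two complements to Theorem~\ref{thm:obs}.

\begin{rem}
(1) By H\"older's inequality, \eqref{eq:OBS} implies the corresponding estimate with any $L^r$-norm over $E$. Moreover, Hypothesis~\ref{hyp} is preserved, with a larger $M$, when passing to the time-reversed adjoint equation. The usual duality argument, see \cite{BGST}, thus gives null-controllability of \eqref{eq:PDE} with controls in $L^\infty(0,T;L^2)$ acting on $\Omega(t)$ for $t\in E$.

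(2) If $\alpha>\alpha_s$, then \eqref{eq:Hoelder} is needed only for $\beta=0$. Indeed, apply Kolmogorov's inequality $\norm{\partial_v^nF}_\infty\le2\norm F_\infty^{1-1/m}\norm{\partial_v^{mn}F}_\infty^{1/m}$ to the entries $F$ of $A(t)-A(t')$ and all directions $v$. By \eqref{eq:Gevrey}, the bound $(mn)!\le m^{mn}n!^m$, and polarization, this gives \eqref{eq:Hoelder} for all $\beta$ with exponent $\alpha(1-1/m)$ and a larger $M$.
\end{rem}

Next, we relate the two theorems to the literature.

\begin{rem}
(1) The elliptic example in \cite{GS}, based on \cite[Theorem~4.8]{BGST}, treats coefficients that are bounded in time and independent of $x$. Theorem~\ref{thm:counter} perturbs such an equation only in its lower order terms. Hence, there is no Gevrey class of order $s>1$ in which that result is stable under small perturbations. Theorem~\ref{thm:obs} identifies the time regularity that restores stability. We do not derive it from the Lebeau--Robbiano strategy of \cite{GS}, which needs the frequencies above $\lambda$ to decay faster than exponentially in $\lambda$. Gevrey regularity only provides the rate $\exp(-c\lambda^{1/s})$.

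(2) Wang and Zhang \cite[Theorem~1.2]{WZ} recently proved \eqref{eq:OBS} for the same sensor sets when $A=\Id$, $b=0$, and $V$ is real and bounded. They need no smoothness of $V$, whereas our concern is a variable and rough principal part. They also showed that the weaker mean thickness discussed in \cite{BEP,BGST,GS} is insufficient already for the heat equation \cite[Theorem~5.3]{WZ}.

(3) The results of \cite{KT} concern unique continuation for principal coefficients that are Lipschitz in space and $1/3$-H\"older in time. We know of no earlier observability result below this exponent for general non-analytic coefficients in dimension $d\ge2$, even for fixed open sensor sets. Since $\alpha_s\to1/3$ as $s\to\infty$, Theorem~\ref{thm:counter}\,(a) also shows that the exponent in \cite{KT} cannot be lowered.

(4) The model for a trade-off between H\"older and Gevrey regularity is the well-posedness theorem of Colombini, De Giorgi, and Spagnolo \cite{CDS} for hyperbolic equations, where the critical exponent is $1-1/s$. We borrow from it the idea of smoothing the coefficients on a time scale that depends on the frequency.
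\end{rem}

\begin{example}
Let $A(t,x)=A_0(x)+\tanh(B_t)A_1(x)$, where $A_0,A_1$ are real symmetric and uniformly of Gevrey order $2$, the matrices $A_0\pm A_1$ are uniformly positive, and $B$ is a fractional Brownian motion with Hurst index larger than $\alpha_2=1/5$. Theorem~\ref{thm:obs} then applies to $\partial_tu=\dv(A\nabla u)$ for almost every path. If the Hurst index is below $1/3$, these paths are not $1/3$-H\"older continuous.
\end{example}

\begin{rem}
In contrast to \cite{BGST,GS}, we treat only second order equations with real principal part, and only in $L^2$. We make no claim of sharpness for $d=1$, and we do not know whether $b$ and $V$ in Theorem~\ref{thm:counter} can be chosen real for $d=2$.
\end{rem}

\section{Proof of Theorem~\ref{thm:obs}}

The central step is a Carleman estimate. Below the exponent $1/3$, the error made by smoothing $A$ in time is too large to be absorbed. We remove it by finitely many conjugations with operator exponentials, which Gevrey regularity keeps under control. The Hermite coordinates used here are those of \cite[Section~3]{KT}, and the resulting local estimate is a two-sphere one-cylinder inequality in the sense of \cite{EFV}. The passage to measurable sets combines this inequality with polynomial approximation, an idea also used in \cite{KL,WZ}.

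After enlarging $M$ we may assume that $\alpha=\alpha_s$. Set $\theta\coloneqq1/s$, and for $\hbar\in(0,1]$ let $\delta\coloneqq\hbar^{(1-\theta)/2}$. The value of $\alpha_s$ enters through the identities
\begin{equation}\label{eq:delta}
 \delta^{1-\alpha}=\hbar^\alpha\quad\text{and}\quad\delta^2/\hbar=\hbar^{-\theta}.
\end{equation}
Let $n_*\coloneqq\lceil2/(1-\theta)\rceil$, so that $\delta^{n_*}\le\hbar$, and let $\sigma\coloneqq2n_*$. We write $D=-\ii\nabla$ and $B_R=B(0,R)$, and we use the norms $\norm\cdot_{(\sigma)}$ and the Gevrey cutoffs from Appendix~\ref{sec:algebra}. For functions, $\norm\cdot$ is the $L^2$-norm over $\RR^d$ or $(0,Z)\times\RR^d$, as appropriate, and $\norm\cdot_S$ is the $L^2$-norm over a set $S$.

\begin{proposition}\label{prop:Carleman}
Let $Z\ge1$ and $g(z)\coloneqq z/2-z^2/(8Z)$, and let $q\colon\RR^d\to\RR$ satisfy $q(y)\ge\min\{\abs y^2,1\}$ and $\norm q_{(\sigma)}<\infty$. There are $\eps,\hbar_0,\Xi,C>0$, depending only on $d,s,Z,q$, with the following property. Let $\hbar\le\hbar_0$, and let $q_\beta(z)$, $\abs\beta\le2$, be functions on $\RR^d$, strongly measurable in $z\in[0,Z]$, with
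\begin{equation}\label{eq:qbeta}
 \norm{q_\beta(z)}_{(\sigma)}\le\eps,\quad\norm{q_\beta(z)-q_\beta(z')}_{(\sigma)}\le\eps(\delta+\abs{z-z'}).
\end{equation}
Let $w\in H^1(0,Z;L^2)\cap L^2(0,Z;H^2)$ with $w(Z)=0$, and set
\begin{equation}\label{eq:f}
 f\coloneqq\Bigl(\hbar\partial_z+\hbar^2\Delta-q+g'-\sum_{\abs\beta\le2}q_\beta(\hbar D)^\beta\Bigr)w.
\end{equation}
Then, with $\Pi\coloneqq\1_{\{\abs{\hbar D}\ge\Xi+1\}}$,
\begin{align}
 \norm{\hbar^2\Delta\Pi w}+\hbar^{1/2}\norm{\Pi w(0)}&\le C\bigl(\norm f+\ee^{-\hbar^{-\theta}}\norm w\bigr),\label{eq:high}\\
 \norm{w(0)}&\le2\norm{w(0)}_{B_1}+\ee^{\hbar^{-\theta}}\norm f.\label{eq:Carleman}
\end{align}
\end{proposition}

\begin{proof}
The constants $C$ below do not depend on $\eps\le1$ or $\hbar$.

\emph{Step 1: High frequencies.} Let $\Xi^2\coloneqq4(\norm q_{(1)}+2)$ and $m(\xi)\coloneqq\min\{1,(\abs\xi-\Xi)_+\}$, and set $\mu\coloneqq\exp(\hbar^{-\theta}m(\hbar D))$ and $\Pi_0\coloneqq\1_{\{\abs{\hbar D}\ge\Xi\}}$. We have
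\[
 \hbar^{-\theta}\abs{m(\xi+\hbar k)-m(\xi)}\le\hbar^{-\theta}\min\{1,\hbar\abs k\}\le\abs k^\theta,
\]
and therefore $\norm{\mu(Fv)}\le\norm F_{(1)}\norm{\mu v}$ for functions $F,v$ on $\RR^d$. Let $Y\coloneqq\norm{\hbar^2\Delta\Pi_0\mu w}$. Expanding the square and using $w(Z)=0$ gives
\[
 \bigl(Y^2+\hbar\norm{\hbar\nabla\Pi_0\mu w(0)}^2\bigr)^{1/2}\le\norm{(\hbar\partial_z+\hbar^2\Delta)\Pi_0\mu w}.
\]
For small $\eps$, the right-hand side is by \eqref{eq:f} at most
\[
 \norm{\mu f}+(\norm q_{(1)}+2)\norm{\mu w}+\tfrac14\norm{\hbar^2\Delta\mu w}\le\ee^{\hbar^{-\theta}}\norm f+C\norm w+\tfrac12Y.
\]
Here we have used $\norm{\mu w}\le\norm w+\Xi^{-2}Y$ and $\norm{\hbar^2\Delta\mu w}\le\Xi^2\norm w+Y$. Since $\Pi\mu=\ee^{\hbar^{-\theta}}\Pi$, this proves \eqref{eq:high}.

Choose a Gevrey cutoff $\chi$ that equals $1$ on $B_{\Xi+1}$, and define
\[
 \cH\coloneqq-\hbar^2\Delta\chi(\hbar D)+q,\quad B\coloneqq\sum_{\abs\beta\le2}q_\beta(\hbar D)^\beta\chi(\hbar D),\quad P\coloneqq\hbar\partial_z-(\cH-g'+B).
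\]
The operator $\cH$ is self-adjoint with $\cH\ge q$ and $\norm\cH_{(\sigma)}\le C$, and $B$ satisfies \eqref{eq:qbeta} with $C\eps$ in place of $\eps$. By \eqref{eq:high},
\begin{equation}\label{eq:Pw}
 \norm{Pw}\le C\bigl(\norm f+\ee^{-\hbar^{-\theta}}\norm w\bigr).
\end{equation}

\emph{Step 2: Averaging.} For a bounded measurable function $F$ on $[0,Z]$ with values in a Banach space, extended by $F(Z)$ to the right, let $\overline F(z)\coloneqq\delta^{-1}\int_z^{z+\delta}F$. Then
\[
 \int_0^z(F-\overline F)=\frac1\delta\int_0^\delta\Bigl(\int_0^\tau F-\int_z^{z+\tau}F\Bigr)\dd\tau.
\]
Consequently, if $\norm F\le c$ everywhere, then
\begin{equation}\label{eq:average}
 \norm{\overline F}\le c,\quad\norm{\overline F{}'}\le2c/\delta,\quad\norm[\Big]{\int_0^z(F-\overline F)}\le c\delta.
\end{equation}

Let $\sigma_n\coloneqq\sigma-2(n-1)$. We claim that for $1\le n\le n_*$ there are invertible operators $\mathcal U_n(z)$ on $L^2(\RR^d)$, Lipschitz in $z$, with $\mathcal U_n(0)=\Id$ and $\norm{\mathcal U_n^{\pm1}}\le\exp(C\eps\hbar^{-\theta})$, such that
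\begin{equation}\label{eq:normalform}
\begin{gathered}
 \mathcal U_n^{-1}P\mathcal U_n=\hbar\partial_z-(\cH-g'+K_n+F_n),\\
 \norm{K_n}_{(\sigma_n)}+\norm{K_n'}_{(\sigma_n)}\le C\eps,\quad\norm{F_n}_{(\sigma_n)}\le C\eps\delta^n,
\end{gathered}
\end{equation}
with $K_n$ Lipschitz and $F_n$ strongly measurable in $z$. For $n=1$, take $\mathcal U_1=\Id$, $K_1=\overline B$, and $F_1=B-\overline B$. The bounds follow from \eqref{eq:qbeta}, because $K_1'(z)=(B(z+\delta)-B(z))/\delta$.

Suppose that the claim holds for some $n<n_*$, and let
\[
 W(z)\coloneqq\frac1\hbar\int_0^z(F_n-\overline{F_n}).
\]
By \eqref{eq:average} and \eqref{eq:delta},
\[
 \norm W_{(\sigma_n)}\le C\eps\delta^{n+1}/\hbar\le C\eps\hbar^{-\theta},
\]
which is at most $\hbar^{-\theta}$ for small $\eps$. Write $\mathcal C_\tau X\coloneqq\ee^{-\tau W}X\ee^{\tau W}-X$. In view of the identity $\ee^{-W}(\ee^W)'=\int_0^1\ee^{-\tau W}W'\ee^{\tau W}\dd\tau$, the first line of \eqref{eq:normalform} holds for $n+1$ with $\mathcal U_{n+1}\coloneqq\mathcal U_n\ee^W$, $K_{n+1}\coloneqq K_n+\overline{F_n}$, and
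\[
 F_{n+1}\coloneqq\mathcal C_1(\cH+K_n+F_n)-\int_0^1\mathcal C_\tau(F_n-\overline{F_n})\dd\tau.
\]
The bound for $K_{n+1}$ follows from \eqref{eq:average}. Proposition~\ref{prop:algebra}\,(b) gives $\norm{F_{n+1}}_{(\sigma_{n+1})}\le C\hbar\norm W_{(\sigma_n)}\le C\eps\delta^{n+1}$. This proves the claim.

\emph{Step 3: Positivity.} Take $n=n_*$ and drop this index. Decrease $\eps$ so that $\norm{\mathcal U^{\pm1}}\le\exp(\hbar^{-\theta}/4)$. The function $\tilde w\coloneqq\mathcal U^{-1}w$ satisfies $\tilde w(0)=w(0)$ and $\tilde w(Z)=0$. Let
\[
 S\coloneqq\cH-g'+\tfrac12(K+K^*),\quad J\coloneqq\tfrac12(K-K^*),\quad\tilde f\coloneqq(\hbar\partial_z-J-S)\tilde w.
\]
Since $\tilde f=\mathcal U^{-1}Pw+F\tilde w$ and $\norm F\le C\hbar$, we obtain from \eqref{eq:Pw} that
\begin{equation}\label{eq:ftilde}
 \norm{\tilde f}\le C\ee^{\hbar^{-\theta}/4}\norm f+C\bigl(\ee^{-\hbar^{-\theta}/2}+\hbar\bigr)\norm{\tilde w}\le C\ee^{\hbar^{-\theta}/4}\norm f+C\hbar\norm{\tilde w}.
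\end{equation}
On the other hand,
\[
 \norm{\tilde f}^2\ge-2\Re\int_0^Z\langle(\hbar\partial_z-J)\tilde w,S\tilde w\rangle\dd z
 =\hbar\langle S(0)w(0),w(0)\rangle+\int_0^Z\langle(\hbar S'+[S,J])\tilde w,\tilde w\rangle\dd z.
\]
We have $S'\ge1/(4Z)-C\eps$ and $S(0)\ge q-1/2-C\eps$, and $\norm{[S,J]}\le C\eps\hbar$ by Proposition~\ref{prop:algebra}\,(a). Fixing $\eps$ sufficiently small, we arrive at
\[
 \norm{\tilde f}^2\ge\hbar\Bigl(\frac14\norm{w(0)}^2-\norm{w(0)}_{B_1}^2\Bigr)+\frac\hbar{8Z}\norm{\tilde w}^2.
\]
For small $\hbar$, the last term absorbs the contribution of $\tilde w$ in \eqref{eq:ftilde}, and \eqref{eq:Carleman} follows.
\end{proof}

We now transfer these estimates to a solution $u=U(\cdot,0)u_0$. For $0\le t'<t\le T$ and a set $S\subseteq\RR^d$ with open $1$-neighbourhood $S^*$, let
\[
 \cM_S^2\coloneqq\norm{u(t)}_{S^*}^2+\int_{t'}^t\norm{u(\tau)}_{H^1(S^*)}^2\dd\tau,\quad\cM_{x_0}\coloneqq\cM_{\{x_0\}}.
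\]

\begin{proposition}\label{prop:local}
For every $N\ge1$ there are $r_0\in(0,1)$ and $\lambda_0\ge1$, depending only on $d,s,M,N$, such that the following holds for all $x_0\in\RR^d$.

\emph{(a)} If $0<r\le r_0$ and $\lambda\ge\max\{\lambda_0,\log(1/r),1/(t-t')\}$, then
\[
 \norm{u(t)}_{B(x_0,2r)}\le\ee^\lambda\norm{u(t)}_{B(x_0,r)}+\ee^{-N\lambda}\cM_{x_0}.
\]

\emph{(b)} Let $n\ge\max\{\lambda_0,1/(t-t')\}$ be an integer, and let $Q'$ be a cube with centre $x_0$ and side length at most $2n^{-4s}$. Then there are a polynomial $p$ of degree at most $n$ and a continuous function $\psi\colon Q'\to[1/2,1]$ with $\norm{\psi u(t)-p}_{Q'}\le n^{-n}\cM_{x_0}$.
\end{proposition}

\begin{proof}
Set $N'\coloneqq4M^2(N+2)$, $Z\coloneqq4N'+1$, and $R\coloneqq\sqrt{2N'}$. Let $\hbar\coloneqq4M^2/\lambda$, $r_1\coloneqq r/\sqrt M$, and $O\coloneqq A(t,x_0)^{1/2}$. We consider $v\coloneqq u\circ\Phi$, where
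\[
 \Phi(z,y)\coloneqq\bigl(t-\tfrac14\hbar r_1^2(\ee^{4z}-1),\ x_0+r_1\ee^{2z}Oy\bigr).
\]
If $r_0$ is small, $\Phi$ maps $[0,Z]\times B_{R+1}$ into $(t',t]\times B(x_0,1)$. Equation \eqref{eq:PDE} becomes
\[
 \hbar\partial_zv+\hbar^2\Delta v-2\hbar y\cdot\nabla v+\hbar^2\sum_{j,k}\Gamma_{jk}\partial_j\partial_kv+\hbar^2b_1\cdot\nabla v+\hbar^2V_1v=0
\]
with $\Gamma=O^{-1}(A\circ\Phi-A(t,x_0))O^{-1}$, $b_1=r_1\ee^{2z}O^{-1}(b+\dv A)\circ\Phi$, and $V_1=r_1^2\ee^{4z}V\circ\Phi$.

Let $\chi_0(z,y)$ be smooth with values in $[0,1]$, equal to $1$ on $[0,Z-1]\times B_R$, and supported in $[0,Z)\times B_{R+1}$. Define
\[
 w\coloneqq\chi_0\ee^{\varphi/\hbar}v,\quad\varphi(z,y)\coloneqq-g(z)-\abs y^2/2.
\]
Conjugation with the weight replaces $\hbar\partial_z$ by $\hbar\partial_z+g'$ and $\hbar\nabla$ by $\hbar\nabla+y$, and
\[
 (\hbar\nabla+y)^2-2y\cdot(\hbar\nabla+y)=\hbar^2\Delta-\abs y^2+\hbar d.
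\]
Let $\chi_1$ be a Gevrey cutoff that equals $1$ on $B_{R+1}$. On the support of $w$, the conjugated operator then has the form \eqref{eq:f} with $q=\chi_1\abs y^2+1-\chi_1$. Each $q_\beta$ is a finite sum of terms $\chi_1\pi F$, where $\pi$ is a fixed polynomial in $(y,\hbar)$ and $F$ is an entry of $\Gamma$, $\hbar b_1$, $\hbar V_1$, or the constant $\hbar$. Strong measurability holds because the Fourier transforms of these terms are jointly measurable and lie in a weighted $L^1$-space.

We check \eqref{eq:qbeta} by means of \eqref{eq:GevreyFourier}, which applies for small $r_0$ since each $y$-derivative of a coefficient produces a factor $Cr$. The terms with a factor $\hbar$ have norm at most $C\hbar\le C\hbar^{1/2}\delta$. By \eqref{eq:Gevrey} and \eqref{eq:Hoelder}, the terms with $\Gamma$ have norm at most $C(r+r^{2\alpha})$. Their increments between $z$ and $z'$ have norm at most
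\[
 Cr\abs{z-z'}+Cr^{2\alpha}\hbar^\alpha\abs{z-z'}^\alpha\le C(r+r^{2\alpha})(\delta+\abs{z-z'}),
\]
where we have used \eqref{eq:delta}. Hence, Proposition~\ref{prop:Carleman} applies if $r_0$ is small and $\lambda_0$ is large.

Each term of $f$ contains a derivative of $\chi_0$. On the support of these derivatives we have $\varphi\le-N'$, because $g(z)\ge z/4$. Changing variables therefore gives
\begin{equation}\label{eq:fw}
 \ee^{(N+2)\lambda}\norm f+\norm w\le C\hbar^{-1/2}r^{-1-d/2}\cM_{x_0}.
\end{equation}

(a) At $z=0$, the image of $B_1$ lies in $B(x_0,r)$, and the image of $B_{2M}$ contains $B(x_0,2r)$. On $B_{2M}\subseteq B_R$ we have $\chi_0\ee^{\varphi/\hbar}\ge\ee^{-\lambda/2}$. Thus \eqref{eq:Carleman} and \eqref{eq:fw} yield
\[
 \norm{u(t)}_{B(x_0,2r)}\le2\ee^{\lambda/2}\norm{u(t)}_{B(x_0,r)}+C\lambda^{1/2}r^{-1}\ee^{\lambda/2+\lambda^\theta-(N+2)\lambda}\cM_{x_0}.
\]
Since $r^{-1}\le\ee^\lambda$, the claim follows for large $\lambda_0$.

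(b) Take $r=r_0$ and $\hbar=n^{-2s}$. By \eqref{eq:high} and \eqref{eq:fw}, we have $\norm{\Pi w(0)}\le Cn^{2s}\ee^{-n^2}\cM_{x_0}$. Moreover, $\norm{w(0)}\le C\cM_{x_0}$, so by Bernstein's inequality the $n$-th order directional derivatives of $(\Id-\Pi)w(0)$ are bounded by $(C/\hbar)^{n+d/2}\cM_{x_0}$. The cube $Q'$ corresponds to a subset of $\{\abs y\le C\hbar^2\}$. There, $(\Id-\Pi)w(0)$ differs from its Taylor polynomial of degree $n-1$ by at most $C^n\hbar^{n-d/2}\cM_{x_0}$. As $\hbar\le n^{-2}$, the claim follows with $\psi=\ee^{-\abs y^2/(2\hbar)}$ after enlarging $\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
All constants in this proof depend only on the quantities listed in the theorem. We first show that for some $\Lambda_0\ge1$, all $t\in E$, $0\le t'<t$, and $\Lambda\ge\Lambda_0+1/(t-t')$,
\begin{equation}\label{eq:interpolation}
 \norm{u(t)}\le\ee^{\Lambda^{3/2}}\norm{u(t)}_{\Omega(t)}+C\ee^{-\Lambda}\norm{u(t')}.
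\end{equation}
Tile $\RR^d$ by translates $Q$ of $(0,L)^d$. By \eqref{eq:energy}, $\sum_Q\cM_Q^2\le C\norm{u(t')}^2$. The cubes with $\norm{u(t)}_Q\le\ee^{-\Lambda}\cM_Q$ are thus accounted for by the last term in \eqref{eq:interpolation}. Since $\norm{u(t)}_Q\le\cM_Q$, it suffices to prove for each of the other cubes that
\begin{equation}\label{eq:goodcube}
 \norm{u(t)}_{Q\cap\Omega(t)}\ge\ee^{-\Lambda^{3/2}}\cM_Q.
\end{equation}

Fix such a cube and take $N\coloneqq80s$ in Proposition~\ref{prop:local}. Let $x_0\in Q$, $r\le r_0$, and $m\ge N\max\{\lambda_0,\log(1/r),\Lambda\}$. Part (a) with $\lambda=2m/N$ shows that
\begin{equation}\label{eq:step}
 \norm{u(t)}_{B(x_0,2r)}\ge\ee^{-m}\cM_Q\quad\Longrightarrow\quad\norm{u(t)}_{B(x_0,r)}\ge\ee^{-(1+3/N)m}\cM_Q.
\end{equation}
By a finite covering of $Q$, we have $\norm{u(t)}_{B(x_0,r_0)}\ge\ee^{-C\Lambda}\cM_Q$ for some $x_0\in Q$. Applying \eqref{eq:step} along chains of points at distance at most $r_0$, we get this bound, with a larger $C$, for all $x_0\in Q$. We then use \eqref{eq:step} to halve the radius repeatedly. After $j$ steps $m=C\Lambda(1+3/N)^j$, which stays admissible if $C$ is large. Since $1+3/N\le2^{5/N}$, we obtain
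\begin{equation}\label{eq:smallballs}
 \norm{u(t)}_{B(x_0,r)}\ge\exp(-C\Lambda r^{-5/N})\cM_Q,\quad x_0\in Q,\ 0<r\le r_0.
\end{equation}

Let $n\coloneqq\lceil\Lambda^{4/3}\rceil$, and divide $Q$ into congruent cubes with side length in $[n^{-4s},2n^{-4s}]$. One of them, say $Q'$, satisfies $\abs{Q'\cap\Omega(t)}\ge\rho\abs{Q'}$. By \eqref{eq:smallballs} and the choice of $N$,
\[
 \norm{u(t)}_{Q'}\ge\exp(-C\Lambda n^{1/4})\cM_Q\ge\ee^{-Cn}\cM_Q.
\]
Take $p$ and $\psi$ from Proposition~\ref{prop:local}\,(b). The Remez inequality of \cite{BG} states that $\sup_{Q'}\abs p\le(4d\abs{Q'}/\abs S)^n\sup_S\abs p$ for every $S\subseteq Q'$ of positive measure. We apply it to the part $S$ of $Q'\cap\Omega(t)$ on which $\abs p^2$ is at most twice its mean over $Q'\cap\Omega(t)$. Then $\abs S\ge\rho\abs{Q'}/2$, and hence $\norm p_{Q'}\le C^n\norm p_{Q'\cap\Omega(t)}$. It follows that
\[
 \tfrac12\ee^{-Cn}\cM_Q\le\norm{\psi u(t)}_{Q'}\le C^n\norm{u(t)}_{Q'\cap\Omega(t)}+(C^n+1)n^{-n}\cM_Q.
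\]
For large $\Lambda_0$, the last term can be absorbed and $Cn\le\Lambda^{3/2}$. This proves \eqref{eq:goodcube} and thus \eqref{eq:interpolation}.

We conclude by a telescoping argument as in \cite{PW,GS}, with the polynomially spaced times of \cite[Proposition~2.2]{WZ}. Let $\mu_k\coloneqq\abs Ek^{-3/2}/3$. As $\sum_k\mu_k<\abs E$, there are $T=t_1>t_2>\dots>0$ with $\abs{E\cap(t_{k+1},t_k)}=\mu_k$. The sets $E_k\coloneqq E\cap(t_{k+1}+\mu_k/2,t_k)$ are disjoint, and $\abs{E_k}\ge\mu_k/2$. Let $\Lambda_k\coloneqq\kappa k^{3/2}$ with $\kappa\ge\Lambda_0+6/\abs E$ large. We use \eqref{eq:energy} and \eqref{eq:interpolation} with $t'=t_{k+1}$ and average over $t\in E_k$ to get
\[
 \norm{u(t_k)}\le\frac C{\mu_k}\ee^{\Lambda_k^{3/2}}\int_{E_k}\norm{u(t)}_{\Omega(t)}\dd t+\ee^{-\Lambda_k/2}\norm{u(t_{k+1})}.
\]
Since $\norm{u(t_k)}$ is bounded, iteration gives
\[
 \norm{u(T)}\le\sum_{k\ge1}\frac C{\mu_k}\exp\Bigl(\Lambda_k^{3/2}-\frac12\sum_{j<k}\Lambda_j\Bigr)\int_{E_k}\norm{u(t)}_{\Omega(t)}\dd t.
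\]
The two terms in the exponent grow like $k^{9/4}$ and $k^{5/2}$, respectively. The factors in front of the integrals are therefore bounded, and \eqref{eq:OBS} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}

As in the constructions of Pli\'s \cite{Plis}, Miller \cite{Miller}, and Meshkov \cite{Meshkov}, we glue explicit solutions and cut each of them off where another one is much larger. Our solution follows a concave, piecewise linear profile for $\log\abs u$ in the variable $x_1$. Each corner of the profile is covered by a sequence of Gaussian packets, which the oscillation of $a$ allows to take over from one another.

Let again $\theta=1/s$. The condition $0<\alpha<\alpha_s$ means that $\theta<(1-3\alpha)/(1-\alpha)<1$. We may thus fix $\eps>0$ such that
\[
 \vartheta\coloneqq2-(1+3\eps)\frac{1+\alpha}{1-\alpha}\quad\text{satisfies}\quad\theta+\eps<\vartheta<1-\eps.
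\]
We take the $\alpha$-H\"older continuous Weierstrass function
\[
 a(t)\coloneqq1+a_0\sum_{n\ge0}8^{-n\alpha}\cos(8^nt),
\]
with $a_0>0$ so small that the required bounds on $a$ hold. Let $\cL\coloneqq\partial_t-\dv(A(t)\nabla)$. Set $e_*\coloneqq e_1$ if $d=2$ and $e_*\coloneqq e_3$ if $d\ge3$. For a large parameter $\gamma$ and $\nu\in\RR$, let
\[
 B_\nu(t,x)\coloneqq\ee^{\zeta(\nu)\cdot x+t\,\zeta(\nu)\cdot\zeta(\nu)},\quad\zeta(\nu)\coloneqq\nu e_1+\ii(\nu^2+\gamma)^{1/2}e_*,
\]
where the dot product is bilinear. These functions do not depend on $x_2$, so that $\cL B_\nu=0$, and $\abs{B_\nu}=\ee^{\nu x_1-\gamma t}$.

For $\mu\in\RR$ we set $\lambda\coloneqq(\mu^2+\gamma)^{1/2}$. Below, $o(\cdot)$ refers to $\lambda\to\infty$, and constants do not depend on $\mu$ or $\gamma$ unless indicated. Let $h=\pi8^{-N}$, with an integer $N$, be within a factor $8$ of $\lambda^{-(1+3\eps)/(1-\alpha)}$, and let $t_k\coloneqq(k-\frac12)h$ for $k\in\ZZ$. For even $k$,
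\[
 \int_{t_k}^{t_{k+1}}a-\int_{t_{k-1}}^{t_k}a=-4a_0\sum_{n\ge0}8^{-n(1+\alpha)}\sin^2\Bigl(\frac{8^nh}2\Bigr)\sin(8^nt_k)\ge a_0\Bigl(4-\frac{\pi^2}3\Bigr)8^{-N(1+\alpha)}.
\]
Indeed, the terms with $n>N$ vanish, $\sin(8^Nt_k)=-1$, and the term with $n=N-j$ contributes at most $a_0\pi^24^{-j}8^{-N(1+\alpha)}$ in modulus because $\alpha<1/3$.

For even $k$, let $a_k$ be the mean of $a$ over $[t_{k-1},t_{k+1}]$ and $p_k(t)\coloneqq\lambda^2a_k^{-1}\int_{t_{k-1}}^t(a_k-a)$. Then $p_k(t_{k\pm1})=0$. Since $\lambda^2h^{1+\alpha}\asymp\lambda^\vartheta$, the last display gives $p_k(t_k)\ge2W$, where $W\coloneqq c_0\lambda^\vartheta$ with a constant $c_0>0$. Set $m_k\coloneqq p_k-W$ for even $k$ and $m_k\coloneqq0$ for odd $k$. By the H\"older continuity of $a$, there is a constant $K\ge1$ such that, with $H\coloneqq K\lambda^\vartheta$,
\begin{equation}\label{eq:relay}
 m_k(t_k)\ge m_{k\pm1}(t_k)+W\quad\text{and}\quad\abs{m_k(t)}\le H-W\ \text{ for }\abs{t-t_k}\le2h
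\end{equation}
for all $k\in\ZZ$. Finally, let
\[
 r\coloneqq\lambda^{(\vartheta-1-\eps)/2},\quad\omega\coloneqq H/r,\quad\kappa\coloneqq H/r^2=K\lambda^{1+\eps}.
\]
By the choice of $\vartheta$, we have
\begin{equation}\label{eq:scales}
\begin{gathered}
 \lambda h\asymp\lambda^{-\eps}r,\quad\kappa h\le C\lambda^{-\eps},\quad\lambda^{\theta-1}\le r^2\le\lambda^{-\eps}r,\\
 \omega=o(\lambda),\quad\lambda^\theta=o(W),\quad\lambda^{-2}=o(h).
\end{gathered}
\end{equation}

We measure Gevrey regularity at a point $(t,x)$ by
\[
 [F]\coloneqq\sum_\beta\frac{\abs{\partial_x^\beta F(t,x)}+\abs{\partial_t\partial_x^\beta F(t,x)}}{\beta!^s}.
\]
The Leibniz rule gives $[F_1F_2]\le[F_1][F_2]$, also for the sums truncated to $\abs\beta\le n$. In particular, $[F]\le1/2$ implies $[1/(1+F)]\le2$. The following proposition treats a single corner.

\begin{proposition}\label{prop:corner}
If $\gamma$ is sufficiently large, then for every $\mu\in\RR$ there are $u_\mu,b_\mu,V_\mu$ on $\RR\times\RR^d$, real if $d\ge3$, with $\cL u_\mu=b_\mu\cdot\nabla u_\mu+V_\mu u_\mu$ and the following properties.

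\emph{(a)} For $\pm x_1\ge4r$, the coefficients $b_\mu,V_\mu$ vanish, and $u_\mu$ equals $B_{\mu\mp\omega}$ if $d=2$ and $\Re B_{\mu\mp\omega}$ if $d\ge3$.

\emph{(b)} For $\abs{x_1}\le5r$, we have $[b_\mu]+[V_\mu]\le\ee^{-W/4}$ and $[u_\mu]\le\ee^{C\lambda r-\gamma t}$.
\end{proposition}

\begin{proof}
\emph{Step 1: The waves.} Write $X\coloneqq x_1/r$ and $B_\pm\coloneqq B_{\mu\mp\omega}$. For $k\in\ZZ$, let
\[
 \zeta\coloneqq\mu e_1+\ii\lambda a_k^{-1/2}e_2\quad(k\text{ even}),\qquad\zeta\coloneqq\zeta(\mu+\lambda^{-\eps/2}\omega)+\ii e_2\quad(k\text{ odd}).
\]
With $\tau=t-t_k\in[-2h,2h]$ and a constant $c_k>0$, the Gaussian packet
\[
 G_k(t,x)\coloneqq\frac{c_k}{\sqrt{1+4\kappa\tau}}\exp\Bigl(\zeta\cdot x+\int_{t_k}^tA\zeta\cdot\zeta-\frac{\kappa(x_1+2\zeta_1\tau)^2}{1+4\kappa\tau}\Bigr)
\]
solves $\cL G_k=0$. The real part of $A\zeta\cdot\zeta$ equals $-\gamma+m_k'$ for even $k$ and $-\gamma-a$ for odd $k$. By \eqref{eq:scales}, the last fraction equals $HX^2+O(\lambda^{-\eps}H)$ for $\abs X\le5$. For such $X$ and a suitable choice of $c_k$, we thus have
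\begin{equation}\label{eq:levels}
\begin{aligned}
 \log\abs{G_k}&=\mu x_1-\gamma t+H(2-X^2)+m_k(t)+o(W),\\
 \log\abs{B_\pm}&=\mu x_1-\gamma t\mp HX.
\end{aligned}
\end{equation}
Likewise, for complex $x$ with $\abs X\le6$,
\begin{equation}\label{eq:slope}
 \partial_1\log G_k=\zeta_1-2\omega X+O(\lambda^{-\eps}\omega).
\end{equation}
We refer to $G_k$ and $B_\pm$ as \emph{waves}.

Call a function $F$ \emph{tame} at a point if $[F]\le\ee^{C\lambda^\theta}$ there. Recall that $\sum_ny^n/n!^c\le C_c\exp(C_cy^{1/c})$ for $y,c>0$. We use this twice. First, with $c=s-1$, Cauchy's estimates show that $F$ is tame at $(t,x)$ if $F(t,\cdot)$ and $\partial_tF(t,\cdot)$ are holomorphic and bounded by $\ee^{C\lambda^\theta}$ on the polydisc of radius $\lambda^{\theta-1}$ about $x$. For $\abs X\le5$, each wave $G$ satisfies $\abs{\nabla\log G}\le C\lambda$ and $\abs{\partial_t\log G}\le C\lambda^2$ on this polydisc. Hence,
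\begin{equation}\label{eq:tame}
 [G]+[\nabla G]\le\ee^{C\lambda^\theta}\abs G,\quad[1/G]\le\ee^{C\lambda^\theta}/\abs G.
\end{equation}
Second, with $c=(s-1)/2$ and $r^{-2}\le\lambda^{1-\theta}$, we see that $\chi(X)$ and its first two $x_1$-derivatives are tame for every fixed function $\chi$ of Gevrey order $(s+1)/2$.

\emph{Step 2: Gluing.} Choose such functions $\chi_0$ and $\chi_\pm$ with values in $[0,1]$. We require $\chi_0=1$ for $\abs X\le3$ and $\chi_0=0$ for $\abs X\ge4$, as well as $\chi_\pm=1$ for $\pm X\ge1$ and $\chi_\pm=0$ for $\pm X\le1/2$. Let $\psi_k(t)\in[0,1]$ be smooth, supported in $[t_{k-1},t_{k+1}]$, and equal to $1$ on $[t_{k-1}+\lambda^{-2},t_{k+1}-\lambda^{-2}]$, with $j$-th derivatives of size $O(\lambda^{2j})$. Define
\[
 u\coloneqq\chi_-B_-+\chi_+B_++\chi_0\sum_k\psi_kG_k.
\]
Then $\cL u$ is supported in $\{\abs X\le4\}$. It consists of waves and their $x_1$-derivatives, multiplied by derivatives of the cutoffs.

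We cover this support by \emph{patches} $J\times I$. Here $J$ is one of the time intervals
\[
 J_k\coloneqq\{\abs{t-t_k}<2\lambda^{-2}\},\quad J_k'\coloneqq(t_k+\lambda^{-2},t_{k+1}-\lambda^{-2}),
\]
and $I$ is one of the slabs
\[
 I_0\coloneqq\{\abs X<3/2\},\quad I_1^\pm\coloneqq\{1<\pm X<3\},\quad I_2^\pm\coloneqq\{5/2<\pm X<5\}.
\]
On $J_k'\times I_1^\pm$ we have $\cL u=0$, and we discard these patches. To the others, with $J\in\{J_k,J_k'\}$, we assign the pair of waves
\[
 (G,\tilde G)\coloneqq\begin{cases}(G_k,G_{k+1})&\text{on }J\times I_0,\\(G_k,B_\pm)&\text{on }J_k\times I_1^\pm,\\(B_\pm,G_k)&\text{on }J\times I_2^\pm.\end{cases}
\]
For large $\lambda$, \eqref{eq:relay}, \eqref{eq:levels}, and $\abs{m_k'}\le C\lambda^2$ give three comparisons:
\begin{itemize}
\item On $J_k$, we have $\abs{G_{k\pm1}}\le\ee^{-W/2}\abs{G_k}$.
\item On $I_0$, where $2-X^2+\abs X\ge1$, we have $\abs{B_\pm}\le\ee^{-W/2}\abs{G_k}$ on the support of $\chi_\pm$.
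\item On $I_2^\pm$, where $2-X^2+\abs X\le-1$, every packet present has modulus at most $\ee^{-W/2}\abs{B_\pm}$.
\end{itemize}
On each patch we can therefore write $u=G+\psi(t)\tilde G+\mathcal R$, with $\psi=\psi_{k+1}$, $1$, and $0$ in the three cases, such that by \eqref{eq:tame}
\begin{equation}\label{eq:remainder}
 [\mathcal R]+[\nabla\mathcal R]+[\cL u]\le\ee^{C\lambda^\theta-W/2}\abs G.
\end{equation}

\emph{Step 3: Absorbing the error.} Let $u_\mu\coloneqq u$ if $d=2$ and $u_\mu\coloneqq\Re u$ if $d\ge3$. On each patch we construct a first order operator $\ell$ in $x$ for which $\ell u_\mu$ is close to $1$.

If $d=2$, the waves depend on $x_2$ through factors $\ee^{\ii\xi_2x_2}$ and $\ee^{\ii\tilde\xi_2x_2}$ with $\abs{\xi_2-\tilde\xi_2}\ge1$. The operator
\[
 \ell\coloneqq\frac1{\ii(\xi_2-\tilde\xi_2)G}(\partial_2-\ii\tilde\xi_2)
\]
satisfies $\ell G=1$ and $\ell\tilde G=0$.

If $d\ge3$, then $G=g\,\ee^{\ii\xi\cdot x}$ and $\tilde G=\tilde g\,\ee^{\ii\tilde\xi\cdot x}$ with positive functions $g,\tilde g$ of $(t,x_1)$. The vectors $\xi,\tilde\xi$ lie in the plane spanned by $e_2,e_3$, have length $O(\lambda)$, and span an area of at least $c\lambda$. This plane thus contains a vector $v$ with $v\cdot\xi=1$, $v\cdot\tilde\xi=0$, and $\abs v\le C$. Moreover, \eqref{eq:slope} and \eqref{eq:scales} give $\abs{\partial_1\log(g/\tilde g)}\ge1$ on the polydiscs from Step~1. Indeed, this modulus equals $(1+o(1))\lambda^{-\eps/2}\omega$ for consecutive packets, and it is at least $(1-o(1))\omega$ for a packet and $B_\pm$ if $\pm X\ge1$. The real operator
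\[
 \ell\coloneqq\frac{\cos(\xi\cdot x)}{g\,\partial_1\log(g/\tilde g)}\bigl(\partial_1-\partial_1\log\tilde g\bigr)-\frac{\sin(\xi\cdot x)}g\,v\cdot\nabla
\]
satisfies $\ell\Re G=\cos^2(\xi\cdot x)+\sin^2(\xi\cdot x)=1$ and $\ell\Re\tilde G=0$.

In both cases, Step~1 shows that the coefficients $F$ of $\ell$ satisfy $[F]\le\ee^{C\lambda^\theta}/\abs G$. Since $\lambda^\theta=o(W)$, estimate \eqref{eq:remainder} yields $[\ell u_\mu-1]\le1/2$. Take a tame partition of unity $(\phi)$ on $\{\abs X\le4\}$ subordinate to the patches, made of products of cutoffs in $t$ and $X$ as in Step~2. Define $b_\mu$ and $V_\mu$ by
\[
 b_\mu\cdot\nabla+V_\mu\coloneqq\sum_{\text{patches}}\phi\,\frac{\cL u_\mu}{\ell u_\mu}\,\ell.
\]
This operator maps $u_\mu$ to $\cL u_\mu$, and (a) is clear. As the patches have bounded overlap, \eqref{eq:remainder} gives $[b_\mu]+[V_\mu]\le\ee^{C\lambda^\theta-W/2}\le\ee^{-W/4}$. The bound on $[u_\mu]$ follows from \eqref{eq:levels}, \eqref{eq:tame}, and $\lambda^\theta\le H\le\lambda r$.
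\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The maps $\mu\mapsto\mu\pm\omega(\mu)$ are continuous and onto $\RR$. Starting from $\mu_0=0$, we can thus choose $(\mu_j)_{j\in\ZZ}$ with
\[
 \nu_j\coloneqq\mu_j-\omega_j=\mu_{j+1}+\omega_{j+1},
\]
where the index $j$ marks the parameters belonging to $\mu_j$. The intervals $[\mu_j-\omega_j,\mu_j+\omega_j]$ tile $\RR$, and $\lambda\asymp\lambda_j$ on the $j$-th one. Since $r_j=\omega_j/\kappa_j$,
\[
 \sum_jr_j\le C\int_\RR(\mu^2+\gamma)^{-(1+\eps)/2}\dd\mu\le C\gamma^{-\eps/2}.
\]
Fix $\gamma$ so large that $10\sum_jr_j<\eta$ and $\ee^{-W_j/4}\le\eta$ for all $j$. Let $y_0\coloneqq0$ and $y_{j+1}-y_j\coloneqq5(r_j+r_{j+1})$. Define amplitudes by $D_0\coloneqq1$ and $D_{j+1}\coloneqq D_j\exp(\zeta_1(\nu_j)(y_{j+1}-y_j))$; they are positive if $d\ge3$. For $\abs{x_1-y_j}\le5r_j$, set
\[
 (u,b,V)(t,x)\coloneqq(D_ju_{\mu_j},b_{\mu_j},V_{\mu_j})(t,x-y_je_1).
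\]
By Proposition~\ref{prop:corner}\,(a), neighbouring pieces agree near their common boundary. We obtain a solution of \eqref{eq:PDE} on an open slab contained in $\{\abs{x_1}<\eta\}$.

We have $\log\abs{D_{j+1}/D_j}=5\nu_j(r_j+r_{j+1})$. For large $\abs j$, this has the sign of $-j$ and modulus comparable to $\lambda_j^{-\eps}\omega_j$. Summation gives $\log\abs{D_j}\le C_\gamma-c\lambda_j^{1-\eps}$. On the other hand, $\lambda_jr_j=o(\lambda_j^{1-\eps})$ because $\vartheta<1-\eps$. By Proposition~\ref{prop:corner}\,(b), the quantities $\ee^{\gamma t}[u]$, $[b]$, and $[V]$ are therefore bounded and tend to zero uniformly at the boundary of the slab. Extending $u,b,V$ by zero, we obtain the asserted bounds and part (a).

For (b), fix $T>0$, write $x=(x_1,x')$, and let $\chi\in C_c^\infty(\RR^{d-1})$ equal $1$ near $0$. The function $u_R\coloneqq\chi(x'/R)u$ solves \eqref{eq:PDE} up to a source term whose $L^2(\RR^d)$-norm is $O(R^{(d-3)/2})$ on $[0,T]$ as $R\to\infty$. Duhamel's formula gives
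\[
 \sup_{t\in[0,T]}\norm{U(t,0)u_R(0)-u_R(t)}_{L^2(\RR^d)}=O(R^{(d-3)/2}).
\]
Now $u_R$ vanishes for $\abs{x_1}>\eta$, whereas $\norm{u_R(T)}_{L^2(\RR^d)}\ge cR^{(d-1)/2}$ for large $R$ by Proposition~\ref{prop:corner}\,(a). Letting $R\to\infty$ proves (b).
\end{proof}

\appendix

\section{Conjugation in an algebra of Gevrey operators}\label{sec:algebra}

Let $\theta=1/s\in(0,1)$ and $\hbar\in(0,1]$. For $X=(k,p)\in\RR^{2d}$, the unitary Weyl operators $T_X\coloneqq\exp(\ii(k\cdot y+p\cdot\hbar D))$ on $L^2(\RR^d)$ satisfy
\[
 T_X^*=T_{-X},\quad T_XT_Y=\ee^{\ii\hbar\varsigma(X,Y)/2}T_{X+Y},
\]
where $\varsigma$ is antisymmetric and $\abs{\varsigma(X,Y)}\le\abs X\abs Y$. An operator $B=\int T_X\dd m_B(X)$ determines the complex measure $m_B$ uniquely, and we set
\[
 \norm B_{(\sigma)}\coloneqq\int\ee^{\sigma\abs X^\theta}\dd\abs{m_B}(X),\quad\sigma\ge0.
\]
This norm dominates the operator norm and is invariant under taking adjoints. Since $\abs{X+Y}^\theta\le\abs X^\theta+\abs Y^\theta$, the operators with finite norm form a Banach algebra.

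For a function $F(y)=\int\ee^{\ii k\cdot y}\dd m(k)$, both the multiplication operator $F$ and the Fourier multiplier $F(\hbar D)$ have norm $\int\ee^{\sigma\abs k^\theta}\dd\abs m(k)$, independently of $\hbar$. There is $\eta_0=\eta_0(d,s,\sigma)>0$ such that for $F$ supported in $B_R$,
\begin{equation}\label{eq:GevreyFourier}
 \norm F_{(\sigma)}\le C(d,s,\sigma,R)\sup_\beta\frac{\norm{\partial^\beta F}_\infty}{\eta_0^{\abs\beta}\beta!^s}.
\end{equation}
Indeed, if the supremum equals $1$, integration by parts gives
\[
 \abs{\hat F(k)}\le C\inf_n(\sqrt d\,\eta_0/\abs k)^nn!^s\le C\exp\bigl(-c(\abs k/\eta_0)^\theta\bigr)
\]
with $c=c(d,s)>0$. By a \emph{Gevrey cutoff} we mean a compactly supported function of Gevrey order $(s+1)/2$ with values in $[0,1]$. For such a function, multiplied by any polynomial, the supremum in \eqref{eq:GevreyFourier} is finite for every $\eta_0>0$.

The following result is a Gevrey version of the Lie series estimates known from quantum normal forms with analytic symbols, cf.\ \cite{BGP}.

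\begin{proposition}\label{prop:algebra}
Let $\sigma\ge2$. There is a constant $C$, depending only on $\theta$, such that the following holds.

\emph{(a)} We have $\norm{[W,B]}_{(\sigma-1)}\le C\hbar\norm W_{(\sigma)}\norm B_{(\sigma)}$.

\emph{(b)} If $\norm W_{(\sigma)}\le\hbar^{-\theta}$, then $\norm{\ee^{-W}B\ee^W-B}_{(\sigma-2)}\le C\hbar\norm W_{(\sigma)}\norm B_{(\sigma)}$.
\end{proposition}

\begin{proof}
The commutator $[T_X,T_Y]$ is a multiple of $T_{X+Y}$ by a factor of modulus at most $\min\{2,\hbar\abs X\abs Y\}$. As $\abs X\le C\ee^{\abs X^\theta}$, this proves (a).

The same factor is also at most $2(\hbar\abs X\abs Y)^\theta$. Using $x\le\ee^{cx}/(\ee c)$ with $c=1$ and $c=1/n$, we obtain for $0\le\sigma'\le\sigma-1$ and every operator $F$ that
\[
 \norm{[W,F]}_{(\sigma')}\le\frac{2n\hbar^\theta}{\ee^2}\norm W_{(\sigma)}\norm F_{(\sigma'+1/n)}\le\frac{2n}{\ee^2}\norm F_{(\sigma'+1/n)}.
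\]
Write $\ad_WF\coloneqq[W,F]$. Applying this bound $n$ times and using $n^n\le\ee^nn!$ gives
\[
 \norm{\ad_W^nF}_{(\sigma-2)}\le n!\,(2/\ee)^n\norm F_{(\sigma-1)}.
\]
Part (b) now follows from (a) and the expansion
\[
 \ee^{-W}B\ee^W-B=\sum_{n\ge0}\frac{(-1)^{n+1}}{(n+1)!}\ad_W^n[W,B].\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGP} D.~Bambusi, S.~Graffi, and T.~Paul, \emph{Normal forms and quantization formulae}, Comm. Math. Phys. \textbf{207} (1999).

\bibitem{BEP} K.~Beauchard, M.~Egidi, and K.~Pravda-Starov, \emph{Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports}, C. R. Math. Acad. Sci. Paris \textbf{358} (2020).

\bibitem{BGST} C.~Bombach, F.~Gabel, C.~Seifert, and M.~Tautenhahn, \emph{Observability for non-autonomous systems}, SIAM J. Control Optim. \textbf{61} (2023).

\bibitem{BG} Yu.~A.~Brudnyi and M.~I.~Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. \textbf{7} (1973).

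\bibitem{CDS} F.~Colombini, E.~De Giorgi, and S.~Spagnolo, \emph{Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{6} (1979).

\bibitem{EFV} L.~Escauriaza, F.~J.~Fern\'andez, and S.~Vessella, \emph{Doubling properties of caloric functions}, Appl. Anal. \textbf{85} (2006).

\bibitem{EMZ} L.~Escauriaza, S.~Montaner, and C.~Zhang, \emph{Analyticity of solutions to parabolic evolutions and applications}, SIAM J. Math. Anal. \textbf{49} (2017).

\bibitem{FI} A.~V.~Fursikov and O.~Yu.~Imanuvilov, \emph{Controllability of evolution equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{GS} F.~Gabel and A.~Seelmann, \emph{A unified observability result for non-autonomous observation problems}, arXiv:2307.10716 (2023).

\bibitem{KT} H.~Koch and D.~Tataru, \emph{Carleman estimates and unique continuation for second order parabolic equations with nonsmooth coefficients}, Comm. Partial Differential Equations \textbf{34} (2009).

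\bibitem{KL} I.~Kukavica and L.~Li, \emph{Observability from a measurable set for functions in a Gevrey class}, preprint (2024).

\bibitem{Meshkov} V.~Z.~Meshkov, \emph{On the possible rate of decay at infinity of solutions of second order partial differential equations}, Math. USSR-Sb. \textbf{72} (1992).

\bibitem{Miller} K.~Miller, \emph{Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients}, Arch. Rational Mech. Anal. \textbf{54} (1974).

\bibitem{PW} K.~D.~Phung and G.~Wang, \emph{An observability estimate for parabolic equations from a measurable set in time and its applications}, J. Eur. Math. Soc. \textbf{15} (2013).

\bibitem{Plis} A.~Pli\'s, \emph{On non-uniqueness in Cauchy problem for an elliptic second order differential equation}, Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys. \textbf{11} (1963).

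\bibitem{WZ} M.~Wang and C.~Zhang, \emph{Observability from measurable sets for heat equations with bounded space-time potentials}, arXiv:2611.16811 (2026).

\end{thebibliography}

\end{document}
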